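\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\begin{IEEEproof}[Proof sketch]}{\end{IEEEproof}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\Lopt}{\bar L_{\mathrm{opt}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Computational Limits of\\ Multimodal Remote Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a receiver that infers a target from the freshest features of $M$ modalities sharing one channel. The inference error is a function of the Age of Information (AoI) vector. Existing work gives an optimal threshold policy for two modalities. For more modalities, it truncates the AoI at a level $K$ and uses policy iteration, at a cost of order $K^{M-1}$ per iteration. We determine how far these results can be improved. For three modalities, we prove that the untruncated problem is undecidable: no algorithm can tell whether switching modalities helps, compute an optimal stationary policy, or find a truncation level that preserves optimality. This holds for stable Gaussian autoregressive signals, the optimal linear predictor, and an error that increases with every AoI. The threshold is sharp: among Gaussian models with a unique best single modality, an optimal stationary policy is computable for $M=2$ and is not for $M=3$. For the truncated problem with any fixed $M$, fixed transmission times, and any bounded error function, we find an $\varepsilon$-optimal schedule in time $K^{M-2}\,\mathrm{poly}(1/\varepsilon,\log K)$. The exponent $M-2$ is optimal, unconditionally for black-box error functions and under the strong exponential time hypothesis for Gaussian models.
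\end{abstract}

\section{Introduction}

Networked robots, vehicles, and augmented reality devices often infer a changing target from several kinds of sensor data. When the sensors share a channel, refreshing one modality lets the others grow stale. Staleness is measured by the \emph{Age of Information} (AoI)~\cite{kaul}. For stationary signals and signal-agnostic scheduling, the expected inference error is a function $L(\bD(t))$ of the vector of AoIs~\cite{timely,correlated}.

Zhang, Sun, and Ji~\cite{source} studied the minimization of such a function. For two modalities, they obtained an index-based threshold policy. For $M$ modalities with AoIs truncated at $K$, they reduced the problem to $\mathcal O(K^{M-2})$ switching states and solved it by policy iteration, with $\mathcal O(K^{M-1})$ operations per iteration for fixed $M$. They left open both a closed-form solution for $M>2$ and a rule for choosing $K$.

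There is reason to hope for such a solution. The channel is reliable, the dynamics are deterministic, and the entire state consists of $M$ observed integers that grow or reset. This leads to the following question:

\emph{When can an optimal modality scheduling policy be computed at all, and what is the least cost of a near-optimal one?}

Our contributions are as follows.
\begin{itemize}
\item For $M=2$, we show that an optimal stationary policy is computable without truncation for every stable Gaussian vector autoregressive (VAR) model with a unique best single modality (Theorem~\ref{thm:two}).

\item For $M=3$, we show that the same task is \emph{impossible} (Theorem~\ref{thm:three}). It is undecidable whether any policy beats the best single modality, and no lossless truncation level can be computed. This is our main result. It holds with a scalar target, features of dimension at most $15$, a VAR matrix of spectral radius at most $1/2$, and a strictly increasing error function.

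\item For every fixed $M\ge2$, we compute an $\varepsilon$-optimal schedule for the truncated problem in \emph{total} time $K^{M-2}\,\mathrm{poly}(1/\varepsilon,\log K)$, including all evaluations of $L$ (Theorem~\ref{thm:upper}). Only boundedness of $L$ is needed.

\item We prove that the exponent $M-2$ cannot be lowered, even for distinguishing nearly perfect from nearly useless inference (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

\begin{table*}[t]
\centering
\caption{Comparison with earlier results for AoI-vector functions ($M$ and the transmission times are fixed).}
\label{tab:compare}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Setting} & \textbf{Earlier result} & \textbf{This work}\\ \hline
$M=2$, optimal policy & Cyclic, index-based threshold structure~\cite{source,correlated} & Computable without truncation (tie-free Gaussian models)\\ \hline
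$M=3$, optimal policy & Policy iteration after truncation~\cite{source} & Not computable without truncation (same class)\\ \hline
Choice of $K$ & Left open in~\cite{source} & No lossless choice is computable\\ \hline
Truncated problem, algorithm & Exact, $\mathcal O(K^{M-1})$ per iteration~\cite{source} & $\varepsilon$-optimal, $K^{M-2}\,\mathrm{poly}(1/\varepsilon,\log K)$ in total\\ \hline
Truncated problem, lower bound & --- & $\Omega(K^{M-2})$ evaluations of $L$\\ \hline
\end{tabular}
\end{table*}

\textbf{AoI optimization for multiple sources.}
Index policies are available for sums of scalar AoI functions~\cite{whittle,timely}. For correlated Wiener processes, Ramakanth \emph{et al.}~\cite{ramakanth} obtained a constant-factor guarantee by comparing the error with weighted sums of AoIs. For general correlated sources, Shisher \emph{et al.}~\cite{correlated} gave a cyclic policy for two sources and an approximation whose gap depends on the correlation. These works do not prove limits on computability.

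\textbf{Hardness of scheduling.}
Pinwheel scheduling, which imposes a deadline on each age, is PSPACE-complete~\cite{pinwheel}. Sensor selection for Kalman filtering is NP-hard~\cite{ye}. In both problems the number of sources grows with the input. Infinite-horizon planning under partial observation is undecidable~\cite{madani}, but there the controlled state is a belief vector, on which the actions act by matrix products. An AoI vector has no such memory. It is closer to the clocks of a timed automaton, where additive clock constraints make emptiness undecidable with four clocks~\cite{berard}. Our problem has no such constraints and no control states, so the simulation must be enforced by a mean-square error alone.

\textbf{Techniques from earlier work.}
We encode Minsky's counter machines~\cite{minsky} as integer maps in the manner of Conway~\cite{conway}. Our algorithm uses the switching states of~\cite{source}, standard geometric rounding and interval decomposition, and the negative-cycle algorithm of~\cite{bnw}. The conditional lower bound splits the variables of a formula into groups, as in~\cite{williams}.

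The closest work is~\cite{source}, whose system model we adopt. We go beyond it in three ways. First, we treat the untruncated problem and show that the step from two to three modalities is a boundary of computability. Second, we reduce the exponent of $K$ at an arbitrarily small loss in error. Finally, we prove that the new exponent is optimal. Table~\ref{tab:compare} gives a summary.

\section{System Model and Problem Formulation}

\subsection{Age of Information}
Time is slotted. Modality $m\in\{1,\dots,M\}$ generates a feature $X_{m,t}$ in each slot, and transmitting it takes $T_m\in\mathbb N_+$ slots. The channel is reliable and non-preemptive, carries one feature at a time, and is never idle. The AoI evolves as
\[
\Delta_m(t)=\begin{cases}T_m&\text{if modality $m$ is delivered at $t$},\\ \Delta_m(t-1)+1&\text{otherwise.}\end{cases}
\]
Fixed preprocessing times can be included by delaying the features, so we omit them.

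\subsection{Predictor and AoI-based Inference Error}
The receiver predicts the target $Y_t$ from the freshest features $\mathbf X_{t-\bd}=(X_{1,t-\delta_1},\dots,X_{M,t-\delta_M})$, where $\bd=\bD(t)$. Its expected error is a bounded function $L(\bd)$ on $\mathbb N_+^M$. We pay particular attention to the following class.

\begin{definition}
A \emph{Gaussian model} is a stationary process
\[
Z_t=BZ_{t-1}+\xi_t,\qquad X_{m,t}=C_mZ_t,\qquad Y_t=C_0Z_t,
\]
where $Y_t$ is scalar, the $\xi_t$ are independent $\mathcal N(0,\Sigma)$ vectors, all matrices are rational, and $B$ has spectral radius below one. Its inference error is
\[
L(\bd)=\mathbb E\big[(Y_t-\mathbb E[Y_t\mid\mathbf X_{t-\bd}])^2\big],
\]
and its \emph{gain} is $G(\bd)=\Var(Y_t)-L(\bd)$.
\end{definition}

The stationary covariance solves a rational linear system. Hence each $L(\bd)$ is a rational number that can be computed exactly.

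\subsection{Problem Formulation}
A policy $\pi$ selects a modality at the start of each transmission. It may use the AoI history and randomization, but not the signal values. The optimal average error is
\[
\Lopt=\inf_\pi\ \limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=0}^{T-1}L(\bD(t)).
\]
It does not depend on the initial AoI vector, which is erased by transmitting every modality once. Let $\ell_m$ be the average error of always transmitting modality $m$. A model is \emph{tie-free} if exactly one modality attains $\min_m\ell_m$.

A \emph{stationary} policy is a map from AoI vectors to modalities. An algorithm \emph{computes an optimal stationary policy} for a class of models if the following holds. Given a model in the class, its transmission times, and an AoI vector, it returns a modality, and for each model the resulting policy attains $\Lopt$. There is no restriction on running time. Thus the definition covers every index or threshold rule that can be evaluated.

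We write $\bd\wedge K$ for the componentwise minimum. The problem is \emph{truncated at $K$} if $L(\bd)=L(\bd\wedge K)$ for all $\bd$.

\section{Two-Modality Case: A Computable Optimal Policy}

With two modalities, a cycle is described by two run lengths~\cite{source,correlated}. Without truncation, there is no bound on these lengths in advance, and the best one may be infinite. An optimal policy is nevertheless computable.

\begin{theorem}\label{thm:two}
There is an algorithm that computes an optimal stationary policy for all tie-free Gaussian models with $M=2$ and arbitrary transmission times.
\end{theorem}
\begin{proofsketch}
Suppose that $\ell_1<\ell_2$. A finite computation finds a run length for modality~2 that is optimal whenever switching helps. During a run of modality~1, the policy continues until it sees a cycle that beats $\ell_1$. Such a cycle makes the remaining search finite. Appendix~\ref{app:two} contains the complete proof.
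\end{proofsketch}

\section{Three-Modality Case: Undecidability}\label{sec:three}

While modality~1 is being transmitted, the difference $\Delta_3-\Delta_2$ stays constant. A third modality therefore lets the scheduler store an integer. This changes the problem completely.

\begin{theorem}\label{thm:three}
Consider tie-free Gaussian models with $M=3$ and $(T_1,T_2,T_3)=(1,2,1)$ in which $B$ has spectral radius at most $1/2$, each feature has dimension at most $15$, and $L$ is strictly increasing in every coordinate. The following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item It is undecidable whether $\Lopt<\min_m\ell_m$.
\item No algorithm computes an optimal stationary policy.
\item No algorithm computes an integer $K$ such that some optimal stationary policy depends only on $\bd\wedge K$.
\end{enumerate}
All three remain true under the promise that an integer $K$ as in (iii) exists.
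\end{theorem}

We construct a model in which switching helps exactly when a given counter machine halts.

\subsection{Encoding a Counter Machine}
Consider a machine with two counters and labels $0,\dots,N-1$, where $N\ge3$. Label $N-1$ halts. Every other label either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. The machine can be started with empty counters at either of two \emph{entries}, the labels $0$ and $1$.

Label $i$ with counters $c_1,c_2$ after $s$ steps is encoded by
\[
n=3(Nw+i),\qquad w=2^{c_1}3^{c_2}5^s.
\]
Let $\cD$ be the set of all integers $3(Nw+i)$ with $w\ge1$ and $0\le i<N$. Let $\cH\subset\cD$ be the subset with $i=N-1$. One step of the machine defines a map $f(n)=3(Nw'+i')$ on $\cD\setminus\cH$. An increment gives $w'=10w$ or $15w$. A decrement gives $w'=5w/2$ or $5w/3$ when $2$ or $3$, respectively, divides $w$. A test that finds zero gives $w'=5w$. Thus $f$ is affine with slope greater than one on each residue class modulo $18N$ in its domain, and
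\begin{equation}\label{eq:gap}
f(n)-n\ge3(w'-w)\ge2w.
\end{equation}
The entries have codes $e_0=3N$ and $e_1=3N+3$. Every value of $f$ is at least $6N>e_1$. The machine halts from entry $j$ if and only if the $f$-orbit of $e_j$ reaches $\cH$.

Define sequences on $\mathbb Z$ by $r(n)=2^{-n}$ on $\cD\setminus\{e_0,e_1\}$ and $v(n)=2^{-f(n)}$ on $\cD\setminus\cH$, both zero elsewhere. Using pointwise operations, put
\[
p=r^2,\quad a=v^2,\quad \rho=\tfrac12p^2\one_{\cH},\quad \kappa=p+p^2+a^2-\rho.
\]
Note that $a(n)=p(f(n))$ on $\cD\setminus\cH$. Also, $\kappa-p$ is nonnegative and vanishes outside $\cD$.

\subsection{The Inference Error Function}
Call $y(\bd)=\delta_3-\delta_2+1$ the \emph{register}. Let $u(j)=4^{5-j}$, $\Gamma=10^4$, and
\begin{align*}
b_1&=u(0)+u(4)-1+\textstyle\sum_j\kappa(j),\\
b_2&=\Gamma+2+2b_1-u(1).
\end{align*}
Let $h(1)=2\Gamma+b_1$, $h(2)=2\Gamma$, $h(3)=\Gamma$, and $h(j)=3u(j)$ for $j\ge4$.

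\begin{lemma}\label{lem:realize}
From the counter machine, one can compute a Gaussian model with spectral radius at most $1/2$ and features of dimension at most $15$ whose gain is
\begin{equation}\label{eq:G}
\begin{aligned}
G(\bd)={}&G_0(\bd)+\one\{\delta_1=1\}\kappa(\delta_3)+\one\{\delta_1=2\}u(\delta_2)\\
&+h(\delta_1)+3u(\delta_2)+3u(\delta_3)+b_2\one\{\delta_2\le2\},
\end{aligned}
\end{equation}
where $0\le G_0\le1$ and
\begin{equation}\label{eq:G0}
G_0(\bd)=\begin{cases}1&\text{if }\delta_1=1,\\ p(\delta_3)\big(1+2a(y(\bd))\big)&\text{if }\delta_1\in\{2,3\}.\end{cases}
\end{equation}
Moreover, $G$ is strictly decreasing in every coordinate.
\end{lemma}
\begin{proofsketch}
Gains of independent blocks add. The difficulty is that Gaussian conditioning produces denominators, whereas the reduction needs exact cancellation. We give a block of four correlated observations in which the denominators cancel and leave the product in Eq.~\eqref{eq:G0}. A fresh feature of modality~1 reveals this block's target, which switches the product off. Appendix~\ref{app:realize} contains the complete proof.
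\end{proofsketch}

\subsection{Reduced Transition Costs}
When modality~1 is always transmitted, $G$ tends to $G_\infty=1+2\Gamma+b_1$. Hence $L-\ell_1=G_\infty-G$. Define the potential
\[
\Phi(\bd)=u(\delta_2)+u(\delta_3)+\sum_{j>\delta_3}\kappa(j)+a(y(\bd))^2\in[0,514].
\]
The \emph{reduced cost} of a transmission that starts at time $S$ and ends at time $D$ is
\[
\sum_{t=S+1}^{D}\big(L(\bD(t))-\ell_1\big)+\Phi(\bD(S))-\Phi(\bD(D)).
\]
Since $\Phi$ is bounded, the average reduced cost per slot is the average error minus $\ell_1$.

From the third transmission on, each transmission starts at a state with $\delta_2\ge2$, and with $\delta_2\ge3$ if $\delta_1=1$. We consider only such states. A \emph{pulse} is a transmission of modality~2 that starts with $\delta_1=1$, and its \emph{index} is $n=\delta_3+1$. A pulse sets the register to its index. Modality~1 leaves the register unchanged, and modality~3 makes it negative.

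\begin{lemma}\label{lem:cost}
For a transmission starting at $\bd$ with register $y$, the reduced cost is as follows.
\begin{enumerate}[label=(\roman*)]
\item Modality~1 costs $0$.
\item A pulse with index $n$ costs
\[
\big(p(n)-a(y)\big)^2-\rho(n)+(\kappa-p)(n+1).
\]
\item Modality~3 with $(\delta_1,\delta_2)=(1,3)$ leads to $s^*=(2,4,1)$ and costs
$u(\delta_3)+\sum_{j>\delta_3}\kappa(j)+a(y)^2$.
\item Every other transmission costs at least $1$.
\end{enumerate}
\end{lemma}
\begin{proofsketch}
Substitute Eq.~\eqref{eq:G} into the definition. The calculation is in Appendix~\ref{app:cost}.
\end{proofsketch}

The square in (ii) vanishes for the correct machine step $n=f(y)$, and $\rho$ is a small reward for halting. The next lemma shows that collecting this reward through an incorrect step never pays. An \emph{epoch} is a transmission of modality~3 followed by finitely many transmissions of other modalities.

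\begin{lemma}\label{lem:epoch}
An epoch of negative reduced cost starts by entering $s^*$. It contains the entire orbit of $e_0$ or $e_1$, ending in $\cH$, as the indices of consecutive pulses separated only by transmissions of modality~1. Conversely, if the machine halts from an entry, then some closed walk through $s^*$ has negative reduced cost.
\end{lemma}
\begin{proofsketch}
An incorrect step to a code $n$ costs at least $\frac9{16}16^{-n}$, while a later reward is at most $\frac12 16^{-n}$. A correct computation costs nothing, and restarting it can be made arbitrarily cheap by waiting. Appendix~\ref{app:epoch} contains the complete proof.
\end{proofsketch}

\begin{IEEEproof}[Proof sketch of Theorem~\ref{thm:three}]
By Lemma~\ref{lem:epoch}, $\Lopt<\ell_1$ if and only if the machine halts from an entry. Shortly after visiting $s^*$, an optimal stationary policy must select an entry that halts. It must also time the gaps in Eq.~\eqref{eq:gap}, so a lossless $K$ bounds the running time of the machine. Appendix~\ref{app:three} contains the complete proof.
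\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:three} rules out any effective closed-form extension of the two-modality index policy to the untruncated three-modality problem. It does not conflict with the optimality of policy iteration for a given $K$~\cite{source}. It also concerns exact optimality only: in our construction, truncation changes $L$ by $\mathcal O(4^{-K})$. We next determine the cost of near-optimal scheduling.
\end{remark}

\section{General-Modality Case: The Optimal Exponent}

We now fix $M$ and the transmission times. The problem is truncated at $K\ge\max_mT_m$, and $L$ is scaled to take values in $[0,1]$. An evaluation of $L$ and an arithmetic operation each take one unit of time.

\subsection{A Faster Near-Optimal Algorithm}
\begin{theorem}\label{thm:upper}
For $M\ge2$ and $\varepsilon\in(0,1)$, a randomized algorithm with expected running time $K^{M-2}\,\mathrm{poly}(1/\varepsilon,\log K)$ returns, with probability at least $2/3$, a periodic schedule with average error at most $\Lopt+\varepsilon$ and an estimate of $\Lopt$ within $\varepsilon$. The schedule is given as a list of modalities and run lengths.
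\end{theorem}
\begin{proofsketch}
Rounding a run length may destroy the alignment of the modalities. We therefore round only the \emph{cost} of a run and keep its successor state exact. The successors for an interval of run lengths lie on a segment, which a shared auxiliary graph lets us reach through one edge. We estimate the edge costs by sampling and search for negative cycles. Appendix~\ref{app:upper} contains the complete proof.
\end{proofsketch}

\textbf{Complexity analysis.} For fixed $\varepsilon$, the running time is polylogarithmic in $K$ for two modalities and nearly linear in $K$ for three. A single policy iteration in~\cite{source} takes order $K$ and $K^2$, respectively.

\subsection{Matching Lower Bounds}
The randomized strong exponential time hypothesis (SETH) states that, for every $\gamma>0$, there is a $k$ such that $k$-SAT on $n$ variables has no bounded-error algorithm running in time $\mathcal O(2^{(1-\gamma)n})$; see~\cite{ip}.

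\begin{theorem}\label{thm:lower}
Fix $M\ge3$, unit transmission times, and $\varepsilon\in(0,1/2)$. Consider distinguishing $\Lopt\le\varepsilon$ from $\Lopt\ge1-\varepsilon$ with probability at least $2/3$.
\begin{enumerate}[label=(\roman*)]
\item Every algorithm needs $\Omega(K^{M-2})$ evaluations of $L$.
\item Under randomized SETH, no algorithm runs in time $\mathcal O(K^{M-2-\gamma})$ for any $\gamma>0$. This holds even if $L$ comes from a Gaussian model with $\Var(Y_t)=1$ and the algorithm may also read any entry of the model's matrices.
\end{enumerate}
\end{theorem}
\begin{proofsketch}
By transmitting modality~1, the scheduler can hold the $M-2$ differences $\delta_m-\delta_2$, $m\ge3$, at chosen values most of the time. For (i), only one hidden choice is useful. For (ii), the differences encode a truth assignment, and every unsatisfied clause leaves a large noise on the target. Appendix~\ref{app:lower} contains the complete proof.
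\end{proofsketch}

\section{Conclusion}
We identified two computational limits of multimodal remote inference. For tie-free Gaussian models, an optimal stationary policy is computable with two modalities and is not computable with three. For the truncated problem, the optimal exponent of $K$ in near-optimal scheduling is $M-2$.

Our undecidability proof uses vector features and unequal transmission times. The three-modality problem with scalar features or with equal transmission times remains open, as does the tied case of Theorem~\ref{thm:two}.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{timely} M. K. C. Shisher, Y. Sun, and I-H. Hou, ``Timely communications for remote inference,'' arXiv:2404.16281, 2024.
\bibitem{correlated} M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, ``AoI-based scheduling of correlated sources for timely inference,'' arXiv:2509.01926, 2025.
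\bibitem{source} K. Zhang, Y. Sun, and B. Ji, ``Multimodal remote inference,'' arXiv:2508.07555, 2025.
\bibitem{whittle} V. Tripathi and E. Modiano, ``A Whittle index approach to minimizing functions of age of information,'' arXiv:1908.10438, 2019.
\bibitem{ramakanth} R. V. Ramakanth, V. Tripathi, and E. Modiano, ``Monitoring correlated sources: AoI-based scheduling is nearly optimal,'' arXiv:2312.16813.
\bibitem{pinwheel} D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, and T. Tolias, ``Pinwheel scheduling is PSPACE-complete,'' arXiv:2611.34869, 2026.
\bibitem{ye} L. Ye, S. Roy, and S. Sundaram, ``On the complexity and approximability of optimal sensor selection for Kalman filtering,'' arXiv:1711.01920, 2017.
\bibitem{madani} O. Madani, S. Hanks, and A. Condon, ``On the undecidability of probabilistic planning and related stochastic optimization problems,'' \emph{Artificial Intelligence}, vol. 147, 2003.
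\bibitem{berard} B. B\'erard and C. Dufourd, ``Timed automata and additive clock constraints,'' \emph{Information Processing Letters}, vol. 75, 2000.
\bibitem{minsky} M. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{conway} J. H. Conway, ``Unpredictable iterations,'' in \emph{Proc. Number Theory Conference}, Boulder, 1972.
\bibitem{bnw} A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, ``Negative-weight single-source shortest paths in near-linear time,'' in \emph{Proc. IEEE FOCS}, 2022; arXiv:2203.03456.
\bibitem{williams} R. Williams, ``A new algorithm for optimal 2-constraint satisfaction and its implications,'' \emph{Theoretical Computer Science}, vol. 348, 2005.
\bibitem{ip} R. Impagliazzo and R. Paturi, ``On the complexity of $k$-SAT,'' \emph{Journal of Computer and System Sciences}, vol. 62, 2001.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

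\textbf{Cycles.}
Delete linearly redundant entries of each feature, so that its covariance is nonsingular. By finding $k$ with $\|B^k\|_\infty\le1/2$, we obtain computable geometric bounds on all lagged covariances. Fix $\delta_m$ and let the other AoI grow. The joint covariance of the two features tends to a nonsingular block-diagonal matrix. Hence $L(\bd)$ tends to the rational number $\Var(Y_t\mid X_{m,t-\delta_m})$ at a computable geometric rate. It follows that $\ell_1,\ell_2$ are computable rationals. Assume that $\ell_1<\ell_2$.

Consider a run of $i$ transmissions of modality $m$ that follows the other modality. Let $c_m(i)$ be the total error from its first delivery up to, but excluding, the first delivery of the next run. This is a computable rational, and $c_m(i)-\ell_miT_m$ has a computable bound. Alternating runs of lengths $i$ and $j$ gives average error
\[
J(i,j)=\frac{c_1(i)+c_2(j)}{iT_1+jT_2}.
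\]
Let $g=\inf J$. Letting $i\to\infty$ shows that $g\le\ell_1$. Any initial part of a schedule consists of complete cycles and a bounded number of further runs. Each further run of modality $m$ costs $\ell_m$ per slot, up to a bounded total. Therefore $\Lopt=g$.

For rational $\beta<\ell_1$, each function $c_m(i)-\beta iT_m$ tends to infinity at a computable rate. So we can list the finitely many pairs with $J(i,j)\le\beta$. In particular, if $g<\ell_1$, an optimal pair exists, and all optimal pairs can be found from any one pair with $J<\ell_1$.

\textbf{The run length of modality 2.}
Since $\ell_2>\ell_1$, we can compute $j_{\max}$ such that
\[
c_2(j)-c_2(1)>\ell_1(j-1)T_2\qquad\text{for all }j>j_{\max}.
\]
For every $\beta\le\ell_1$, the minimum of $c_2(j)-\beta jT_2$ is then attained at some $j\le j_{\max}$. It is a minimum of finitely many rational affine functions of $\beta$. Hence we can compute a rational $\beta^\circ<\ell_1$ and an integer $j^\circ$ that is a minimizer for all $\beta\in[\beta^\circ,\ell_1]$.

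List the pairs with $J\le\beta^\circ$. If the list is nonempty, take its first optimal pair, and switch whenever the current run has reached the prescribed length. This is optimal.

Otherwise, $g\in[\beta^\circ,\ell_1]$. If $g<\ell_1$ and $(i,j)$ is optimal, then the choice of $j^\circ$ gives
\[
c_1(i)-giT_1+c_2(j^\circ)-gj^\circ T_2\le0,
\]
so $(i,j^\circ)$ is optimal too.

\textbf{The policy in the remaining case.}
End a run of modality~2 when its length is at least $j^\circ$. After $i$ transmissions in a run of modality~1, test whether $J(i',j^\circ)<\ell_1$ for some $i'\le i$. If not, continue. If so, compute the least $i^*$ for which $(i^*,j^\circ)$ is optimal, and switch if and only if $i\ge i^*$. When $g<\ell_1$, this rule repeats the cycle $(i^*,j^\circ)$. When $g=\ell_1$, it stays with modality~1. In both cases it is optimal.

These rules are stationary, because after $i$ transmissions in a run of modality $m$, the AoIs are $\delta_m=T_m$ and $\delta_n=T_n+iT_m$. At an AoI vector not of this form, select modality~2 if $\delta_1=T_1$ and modality~1 otherwise. The required form is reached within two transmissions and is preserved afterwards.\hfill\IEEEQED

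\section{Proof of Lemma~\ref{lem:realize}}\label{app:realize}

\textbf{Step 1: prescribed covariances.}
Call a sequence on $\mathbb Z$ \emph{regular} if it is a finite rational linear combination of unit impulses and of sequences that equal $\lambda^k$ at $j_0+kq$, $k\ge0$, and vanish elsewhere. Here $q\ge1$, $\lambda$ is rational, and $|\lambda|\le2^{-q}$. Regular sequences are effectively closed under shifts, sums, and pointwise products, and their sums over $\mathbb Z$ are computable rationals. Since $f$ is affine with slope above one on residue classes, the sequences $r,v,p,a,p\one_\cH,\kappa$ are regular. In particular, $b_1$ and $b_2$ are rational.

A white noise $W$ filtered by a regular sequence is produced by finite delay lines and recursions $S_t=\lambda S_{t-q}+W_t$. Any finite anticipation is removed by shifting the time index of the noise. Thus finitely many sums of such processes form a Gaussian model with spectral radius at most $1/2$.

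Take a simple graph of maximum degree three. Orient each edge and label it by a regular sequence $c$ with $\sum_jc(j)^2\le1/16$. We build one process for each vertex. For an edge $(P,P')$ with label $c$, take a new unit white Gaussian noise $W$, add $2\sum_jc(j)W_{t-j}$ to $P_t$, and add $W_t/2$ to $P'_t$. Each vertex now has rational variance at most $3/4$. Add a private white noise to raise it to one. Then
\[
\Cov(P_t,P'_{t-j})=c(j)
\]
on every edge, and nonadjacent vertices are independent.

\textbf{Step 2: a product block.}
Let $\alpha,\beta$ be regular with $\sum\alpha^2\le1/16$ and $\sum\beta^2\le1/16$. Use vertices $Y,U,U',V,V'$ and the labeled edges
\begin{align*}
(Y,U)&:\ \alpha,&(U,V')&:\ \beta,\\
(U,V)&:\ \beta(1-2\beta^2),&(U',V)&:\ 2\beta^2.
\end{align*}
The target is $Y$. Modality $m$ observes $(U,U')$, and modality $n\ne m$ observes $(V,V')$. Put $x=\beta(\delta_n-\delta_m)$. For the four received samples, $V'$ is independent of $(U',V)$, so
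\begin{equation}\label{eq:cancel}
\begin{aligned}
\Var(U\mid U',V,V')&=1-x^2-\frac{x^2(1-2x^2)^2}{1-4x^4}\\
&=\frac1{1+2x^2}.
\end{aligned}
\end{equation}
The target has covariance $\alpha(\delta_m)$ with the sample of $U$ and is uncorrelated with the other three. The gain of the block is therefore exactly
\begin{equation}\label{eq:product}
\alpha(\delta_m)^2\big(1+2\beta(\delta_n-\delta_m)^2\big).
\end{equation}
Reversing the last three edges replaces $\delta_n-\delta_m$ by $\delta_m-\delta_n$. Keeping only the edge $(Y,U)$ gives a \emph{simple block} with gain $\alpha(\delta_m)^2$.

Multiplying all noise variances of a block by a positive rational \emph{weight} multiplies its gain by that weight. For independent blocks, we concatenate the features and add the targets. The gains then add.

\textbf{Step 3: the term $G_0$.}
Take the reversed product block with $m=3$, $n=2$, $\alpha=r$, and $\beta(j)=v(j+1)$, so that $x^2=a(y(\bd))$. In addition, let modality~1 observe $Y_{t+1}$ at time $t$, where $Y$ is the target of this block. Let $G_0$ be the resulting gain. Since $Y$ has unit variance, $0\le G_0\le1$.

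With $d=\delta_1-1$, the receiver holds $Y_{t-d}$. If $d=0$, then $G_0=1$. For $d\ge1$, let
\[
R(d)=\Cov(Y_t,Y_{t-d})=4\textstyle\sum_jr(j)r(j+d).
\]
The sample $Y_{t-d}$ has covariance $r(\delta_3-d)$ with the sample of $U$, and it is independent of $U',V,V'$. Conditioning on $U$ last and using Eq.~\eqref{eq:cancel} gives $G_0=R(d)^2+E(\bd)$, where
\[
E(\bd)=\frac{\big(r(\delta_3)-R(d)\,r(\delta_3-d)\big)^2}{\big(1+2a(y(\bd))\big)^{-1}-r(\delta_3-d)^2}.
\]
The sequence $r$ is supported on multiples of three. For $d\in\{1,2\}$, we thus have $R(d)=0$ and $r(\delta_3)r(\delta_3-d)=0$. This proves Eq.~\eqref{eq:G0}.

\textbf{Step 4: the other terms.}
In Eq.~\eqref{eq:product}, take $m=1$, $\alpha(j)=\frac14\one\{j=k\}$, $\beta(j)=s(j+k)$, and weight $16\omega$. This realizes
\[
\omega\,\one\{\delta_1=k\}\big(1+2s(\delta_n)^2\big).
\]
Since
\[
\kappa=r^2+(p-p\one_\cH)^2+\tfrac12(p\one_\cH)^2+a^2,
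\]
four such blocks realize $\one\{\delta_1=1\}(\kappa(\delta_3)+7/4)$. One more, with $s(j)=2^{-j-2}\one\{j\ge1\}$ and $\omega=8192$, realizes $\one\{\delta_1=2\}(u(\delta_2)+8192)$.

The two extra constants are smaller than $h(1)$ and $h(2)$, respectively. The rest of $h(\delta_1)$ is realized by four simple blocks: three impulses and one geometric sequence. Three simple blocks give $3u(\delta_2)+b_2\one\{\delta_2\le2\}$, and one gives $3u(\delta_3)$. This proves Eq.~\eqref{eq:G}. The three features have dimensions $15$, $7$, and $11$.

\textbf{Step 5: monotonicity.}
Let $\delta_1\ge2$. Both $r(j)$ and $v(j)$ lie in $[0,2^{-j}]$ and vanish for $j<9$. Hence $0\le R(d)\le2^{-d}$, and the two terms inside the numerator of $E$ lie in $[0,2^{-\delta_3}]$. The denominator is at least $1/2$, so
\[
0\le E(\bd)\le2\cdot4^{-\delta_3}.
\]
For $m\in\{1,2\}$ with $\delta_m\ge\delta_3$, increasing $\delta_m$ does not change $E$. Thus, for every $m$, increasing $\delta_m$ by one changes $E$ by at most $2\cdot4^{-\delta_m}$. Including $R(d)^2$, it changes $G_0$ by at most $6\cdot4^{-\delta_m}$. When $\delta_1=1$, no increment can raise $G_0$.

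Increase $\delta_m$ by one, where $m\in\{2,3\}$. Since $\kappa(j)\le3\cdot4^{-j}$, the first two terms of Eq.~\eqref{eq:G} rise by at most $7\cdot4^{-\delta_m}$. The term $3u(\delta_m)$ falls by $2304\cdot4^{-\delta_m}$, and no other term rises.

Now increase $\delta_1$ by one. From $\delta_1=1$, the only rise is $u(\delta_2)\le256$, while $h$ falls by $b_1>256$. From $\delta_1\ge2$, only $G_0$ can rise, while $h$ falls by at least $2304\cdot4^{-\delta_1}$. Hence $G$ is strictly decreasing in every coordinate.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

We use $u(j)=4u(j+1)$ throughout, together with
\begin{equation}\label{eq:b2}
2G_\infty=3\Gamma+b_2+u(1).
\end{equation}

\textbf{Modality 1.}
The next state is $(1,\delta_2+1,\delta_3+1)$. Its gain exceeds $G_\infty$ by $\kappa(\delta_3+1)+3u(\delta_2+1)+3u(\delta_3+1)$. This is exactly the decrease of $\Phi$, which proves (i).

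\textbf{A pulse.}
The two next states are $(2,\delta_2+1,n)$ and $(3,2,n+1)$, with registers $y$ and $n$. Since $n$ and $n+1$ cannot both lie in $\cD$, we have $p(n+1)a(n)=0$. The two gains are therefore
\begin{gather*}
p(n)\big(1+2a(y)\big)+2\Gamma+u(\delta_2)+3u(n),\\
p(n+1)+\Gamma+b_2+3u(2)+3u(n+1).
\end{gather*}
The potential decreases by
\begin{multline*}
u(\delta_2)-u(2)+3u(n)+3u(n+1)\\
+\kappa(n)+\kappa(n+1)+a(y)^2-a(n)^2.
\end{multline*}
By Eq.~\eqref{eq:b2}, the constants and all terms in $u$ cancel. The reduced cost is
\[
\kappa(n)-p(n)-a(n)^2-2p(n)a(y)+a(y)^2+(\kappa-p)(n+1).
\]
Substituting the definition of $\kappa(n)$ proves (ii).

\textbf{Modality 3 with $\delta_1=1$.}
The next state is $(2,\delta_2+1,1)$, with gain $2\Gamma+4u(\delta_2+1)+3u(1)$. The potential decreases by
\[
3u(\delta_2+1)+u(\delta_3)-u(1)+\sum_{j>\delta_3}\kappa(j)-\sum_j\kappa(j)+a(y)^2.
\]
By the definition of $b_1$, the reduced cost is
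\[
u(4)-u(\delta_2+1)+u(\delta_3)+\sum_{j>\delta_3}\kappa(j)+a(y)^2.
\]
For $\delta_2=3$, this proves (iii). For $\delta_2\ge4$, the cost is at least $u(4)-u(5)=3$.

\textbf{Modality 2 or 3 with $\delta_1\ge2$.}
After the first slot, both $\delta_1$ and $\delta_2$ are at least $3$. The gain is then at most $1+\Gamma+6u(1)=\Gamma+1537$. For modality~3, the reduced cost is at least $G_\infty-\Gamma-1537-514>1$. For modality~2, the second slot has $\delta_1\ge4$ and gain at most $b_2+1549$. By Eq.~\eqref{eq:b2}, the reduced cost is at least $2\Gamma-3086-514>1$. This completes (iv).\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

Pulse indices strictly increase as long as modality~3 is not transmitted. Since $\sum_n\rho(n)<1$, Lemma~\ref{lem:cost} gives the following fact.
\begin{itemize}
\item[($*$)] Consecutive transmissions that avoid modality~3 have total reduced cost greater than $-1$.
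\end{itemize}

Consider an epoch of negative cost. Its first transmission has nonnegative cost, and its rewards sum to less than one. So it has no transmission of type (iv). It therefore starts by entering $s^*$, and all its transmissions of modality~2 are pulses.

Call a pulse with index $n$ \emph{linked} if the register $y$ before it satisfies $y\in\cD\setminus\cH$ and $n=f(y)$. The first pulse is not linked, because the register at $s^*$ is negative. For every later pulse, $y$ is the index of the preceding pulse. Split the pulses into \emph{chains}, each consisting of an unlinked pulse and the linked pulses that follow it. Only the last index of a chain can lie in $\cH$.

Some chain has negative cost. Its last index $n'$ lies in $\cH$, so its first index $n\le n'$ lies in $\cD$. Suppose that $n\notin\{e_0,e_1\}$. Then $p(n)=4^{-n}$. The first pulse is unlinked, so $a(y)$ is either zero or a different power of four. The cost of the chain is thus at least
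\[
\big(p(n)-a(y)\big)^2-\rho(n')\ge\tfrac9{16}16^{-n}-\tfrac12 16^{-n'}>0,
\]
a contradiction. Hence the chain is the entire orbit of $e_0$ or $e_1$.

Conversely, suppose that the orbit of $e_j$ reaches $n'\in\cH$. Starting at $s^*$, send pulses at the indices of this orbit and send modality~1 otherwise. Consecutive indices differ by at least three, so each pulse is preceded by modality~1, as required. All squares in Lemma~\ref{lem:cost}(ii) vanish, including the first, since $p(e_j)=0$. The terms $(\kappa-p)(n+1)$ also vanish. The total cost is $-\rho(n')<0$.

Continue with modality~1, and then send a pulse at a large index $n\equiv1\pmod3$. It costs zero, because $a(n')=0$ and $n,n+1\notin\cD$. Now send modality~1 and then modality~3. This returns to $s^*$ at a cost of $u(n+2)+\sum_{i>n+2}\kappa(i)$, which is less than $\rho(n')$ for large $n$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

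Use the model of Lemma~\ref{lem:realize}. By Lemma~\ref{lem:cost}(iv), $\ell_2,\ell_3>\ell_1$, so it is tie-free. If neither entry halts, then every epoch has nonnegative cost. By ($*$), the total reduced cost is bounded below along every schedule. Together with the converse in Lemma~\ref{lem:epoch}, this gives
\begin{equation}\label{eq:halts}
\Lopt<\ell_1\iff\text{the machine halts from an entry}.
\end{equation}

\textbf{The promise holds.}
If neither entry halts, always transmitting modality~1 is optimal. Otherwise, consider any finite walk that does not visit $s^*$ except possibly at its ends. It consists of a part without modality~3, followed by epochs. These epochs have nonnegative cost by Lemma~\ref{lem:epoch}. By ($*$), the walk has cost greater than $-1$.

Let $g<0$ be the infimum of the reduced cost per slot over first-return walks from $s^*$ to $s^*$. Walks longer than $2/|g|$ slots have cost per slot above $g/2$, and there are finitely many shorter ones. So $g$ is attained. Cutting an arbitrary schedule at its visits to $s^*$ shows that its first $T$ slots cost at least $gT-\mathcal O(1)$. Hence $\Lopt=\ell_1+g$.

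Choose a shortest first-return walk attaining $g$. It repeats no state. Otherwise, it would split into two closed walks, each with cost per slot at least $g$ and hence equal to $g$, and the one through $s^*$ would be shorter. Define a stationary policy that follows this cycle on its states. Off the cycle, it sends modality~3 if $(\delta_1,\delta_2)=(1,3)$, modality~1 if $\delta_2=2$, and modality~2 otherwise. It reaches the cycle within three transmissions, so it is optimal. It depends only on $\bd\wedge K$ when $K$ exceeds every AoI on the cycle.

\textbf{Assertion (i).}
Two-counter machines simulate Turing machines~\cite{minsky}. So, from a Turing machine $\mathsf T$ with no input, we can compute a counter machine that halts from entry $j\in\{0,1\}$ if and only if $\mathsf T$ halts with output $j$. Whether $\mathsf T$ halts with output $0$ or $1$ is undecidable. Eq.~\eqref{eq:halts} proves (i).

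\textbf{Assertion (ii).}
No algorithm that halts on every $\mathsf T$ can return the output of $\mathsf T$ whenever that output is $0$ or $1$. Indeed, by the recursion theorem, some machine would run this algorithm on its own description and output the opposite bit.

Suppose that an optimal stationary policy could be computed. Simulate it from $s^*$ until it sends modality~3 or $\delta_3\ge e_1$. Return $1$ if it has sent a pulse with index $e_1$, and return $0$ otherwise. This procedure always halts.

Let $\mathsf T$ have output $j\in\{0,1\}$. Then $\Lopt<\ell_1$, so the policy produces an epoch of negative cost. This epoch enters $s^*$ and contains the orbit of $e_j$ as consecutive pulses. The policy is stationary, so our simulation follows this epoch. If $j=1$, there is a pulse with index $e_1$. If $j=0$, two consecutive pulses have indices $e_0<e_1$ and $f(e_0)>e_1$, so there is none. The procedure thus returns $j$, a contradiction.

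\textbf{Assertion (iii).}
Suppose that the machine halts from an entry and that an optimal stationary policy depends only on $\bd\wedge K$. Consider consecutive orbit pulses $n$ and $f(n)$ in an epoch of negative cost, and put $x=f(n)-n$. If $x>\max\{K,3\}$, the policy sends modality~1 at $(1,x-1,f(n)-2)$ and modality~2 at $(1,x,f(n)-1)$. These states have the same truncation, which is impossible.

If $n$ is the code after $s$ steps, Eq.~\eqref{eq:gap} now gives
\[
2\cdot5^s\le f(n)-n\le\max\{K,3\}.
\]
Thus $K$ bounds the length of a halting computation. An algorithm for $K$ would let us decide halting by a finite simulation.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\eta=1/\lceil10/\varepsilon\rceil$ and $T_{\max}=\max_mT_m$. The \emph{ratio} of a closed walk is its cost divided by its duration.

\textbf{Step 1: the switching graph.}
Following~\cite{source}, a switching state $s$ is taken at the first delivery of a modality $n$ after a different modality $m$. It consists of the pair $(m,n)$ and the other $M-2$ truncated AoIs. A decision $(k,d)$, with $d\ne n$, sends $n$ another $k$ times and then sends $d$ once. It has duration $\tau(k)=kT_n+T_d$ and cumulative error $c(k)\in[0,\tau(k)]$. We allow $0\le k\le k_{\max}$, where $k_{\max}\ge3K/\eta$ is chosen in Step~2.

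Repeating the transmissions of a closed walk attains its ratio from any initial state. Indeed, the modalities that it uses are reset, and the others reach AoI $K$, as they must on the walk. So the minimum ratio $\lambda$ in this graph satisfies $\lambda\ge\Lopt$.

The truncated problem is finite and deterministic, so $\Lopt$ is the ratio of a simple cycle of single transmissions. If this cycle uses several modalities, its runs have length at most $K$, since a longer run repeats a state. It then appears in the switching graph. If it uses only modality $n$, consider the period with $k_{\max}+1$ transmissions of $n$ and one of another modality. Apart from at most $K+2T_{\max}\le3K$ slots, this period consists of copies of the optimal cycle. In both cases,
\[
\Lopt\le\lambda\le\Lopt+\eta.
\]

\textbf{Step 2: estimated costs.}
Starting at zero, form consecutive integer intervals as follows. An interval with left end $k_0$ has length one if $k_0<T_{\max}/\eta$. Otherwise, its length is the largest power of two not exceeding $\eta k_0$. Stop once $3K/\eta$ is covered, and let $k_{\max}$ be the last covered integer. There are $\mathcal O(\eta^{-1}\log(K/\eta))$ intervals.

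Fix $s$, $d$, and an interval, and put $\tau_0=\tau(k_0)$. For $k$ in this interval, the decisions $(k,d)$ and $(k_0,d)$ agree for $k_0T_n$ slots. If $k\ne k_0$, then $k-k_0\le\eta k_0$ and $T_d\le\eta k_0$. Hence
\[
|c(k)-c(k_0)|\le2\eta\tau_0,\qquad \tau_0\le\tau(k)\le(1+\eta)\tau_0.
\]
Evaluate $L$ at $\mathcal O(\eta^{-2}\log(K/\eta))$ independent uniform slots of the decision $(k_0,d)$. Round the sample mean to the nearest multiple of $\eta$, and multiply it by $\tau_0$ to obtain $\hat c$. By Hoeffding's inequality and a union bound, with probability at least $2/3$, all the estimates satisfy $|\hat c-c(k_0)|\le\eta\tau_0$. Assume that they do.

Assign cost $\hat c$ and duration $\tau_0$ to every decision in the interval. On any closed walk, replacing the durations changes the ratio by at most $\eta$. Replacing the costs then changes it by at most $3\eta$. Thus the estimated and true ratios differ by at most $4\eta$.

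\textbf{Step 3: one edge for each interval.}
For a switching state with pair $(n,d)$, let $\sigma$ add $T_n$ to each of its other $M-2$ AoIs and truncate at $K$. Any power of $\sigma$ can be evaluated in constant time. If decision $(k_0,d)$ leads to $s'$, then decision $(k_0+i,d)$ leads to $\sigma^i(s')$.

Create a vertex $(s,j)$ for every switching state $s$ and every $0\le j\le\log_2k_{\max}$. For $j\ge1$, add edges of zero cost and duration from $(s,j)$ to $(s,j-1)$ and to $(\sigma^{2^{j-1}}(s),j-1)$. The level-zero vertices reached from $(s,j)$ along these edges are exactly $(\sigma^i(s),0)$ for $0\le i<2^j$.

Represent an interval of length $2^j$ by one edge from $(s,0)$ to $(s',j)$, with cost $\hat c$ and duration $\tau_0$. Closed walks in this graph and in the switching graph translate into each other with the same estimated ratio. The new graph has $K^{M-2}\,\mathrm{poly}(1/\eta,\log K)$ edges.

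\textbf{Step 4: finding a cycle.}
We use~\cite[Theorem~1.1]{bnw}: for a directed graph with $n_V$ vertices, $n_E$ edges, a source, and integer weights at least $-W$, where $W\ge2$, a Las Vegas algorithm returns a shortest-path tree or a negative cycle in expected time $\mathcal O(n_E\log^8n_V\log W)$.

Add a source with zero-weight edges to all vertices. For each multiple $\beta$ of $\eta$ in $[0,1+\eta]$, run this algorithm with weights $(\hat c-\beta\tau_0)/\eta$. These are integers of magnitude $\mathcal O(K/\eta^2)$. A negative cycle exists exactly when $\beta$ exceeds the minimum estimated ratio $\hat\lambda$. Return the smallest such $\beta$ and its cycle.

We have $\hat\lambda<\beta\le\hat\lambda+\eta$ and $|\hat\lambda-\lambda|\le4\eta$. Therefore $|\beta-\Lopt|\le6\eta$. The returned cycle has true ratio at most $\beta+4\eta\le\Lopt+\varepsilon$. All steps take expected time $K^{M-2}\,\mathrm{poly}(1/\varepsilon,\log K)$.\hfill\IEEEQED

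\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For a positive integer $Q$, let
\[
A=\lceil1/\varepsilon\rceil,\quad P=2A(M+1)Q,\quad \Lambda=4AP,
\]
and $K=\Lambda+(M+1)Q=\Theta(Q)$. A problem truncated at $K$ is also truncated at every larger level, so these values of $K$ suffice. For $3\le m\le M$, define
\[
z_m(\bd)=\delta_m-\delta_2-mQ,
\]
and call it \emph{valid} if it lies in $\{0,\dots,Q-1\}$. If $\delta_2<\Lambda$ and $\delta_m\ge K$, then $z_m(\bd)$ is not valid. Each error function below equals one when $\delta_2\ge\Lambda$, and otherwise depends only on $\delta_2$ and the valid values $z_m(\bd)$. Each is therefore truncated at $K$.

For $z\in\{0,\dots,Q-1\}^{M-2}$, define a schedule $\pi_z$ of period $P$. It sends modality~2 once, sends each modality $m\ge3$ exactly $mQ+z_m$ slots earlier, and sends modality~1 in all other slots. These offsets are distinct and less than $(M+1)Q$. After a transient, $\delta_2\le P$ always holds, and $z(\bd)=z$ holds in all but a fraction $\varepsilon/2$ of the slots.

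\textbf{Assertion (i).}
Let $L_z(\bd)=0$ if $\delta_2<\Lambda$ and $z(\bd)=z$, and let $L_z(\bd)=1$ otherwise. The schedule $\pi_z$ shows that $L_z$ has $\Lopt\le\varepsilon$, whereas the constant function $L\equiv1$ has $\Lopt=1$. The zero sets of the functions $L_z$ are disjoint. An algorithm that makes $q$ evaluations on $L\equiv1$ meets the zero set of a uniformly random $L_z$ with probability at most $q/Q^{M-2}$. Unless it does so, it behaves identically on the two functions. Hence $q\ge Q^{M-2}/3$.

\textbf{Assertion (ii).}
Take a $k$-SAT formula on $n$ variables. After adding fewer than $M$ dummy variables, split the variables into $M-2$ equal groups, indexed by $m=3,\dots,M$. Identify the assignments to a group with $\{0,\dots,Q-1\}$, where $Q=2^{\lceil n/(M-2)\rceil}$.

Let $Y_t$ be the sum of the last $\Lambda$ values of a white Gaussian noise of variance $1/\Lambda$. For each clause $i$, let $\zeta^i$ be an independent white Gaussian noise of variance $A$. Modality~1 observes an independent noise, and modality~2 observes
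\[
X_{2,t}=Y_t+\textstyle\sum_i\zeta^i_t.
\]
For $m\ge3$, the feature $X_{m,t}$ has one entry for each clause $i$ and each assignment $x$ to group $m$. This entry is $\zeta^i_{t+mQ+x}$ if $x$ satisfies clause $i$, and it is zero otherwise. Finite delay lines realize these processes as a Gaussian model with $\Var(Y_t)=1$.

The receiver knows $\zeta^i_{t-\delta_2}$ from modality $m$ exactly when $z_m(\bd)$ is valid and satisfies clause $i$. All other noise samples that it receives from modalities other than~2 are independent of $Y$ and of all the variables $\zeta^i_{t-\delta_2}$. Let $\nu(\bd)$ be the number of clauses satisfied by no valid $z_m(\bd)$. Then
\[
L(\bd)=1-\frac{\big(\max\{1-\delta_2/\Lambda,\,0\}\big)^2}{1+A\,\nu(\bd)}.
\]

If the formula is unsatisfiable, then $\nu\ge1$ everywhere, so $\Lopt\ge1-\varepsilon$. If $z$ satisfies the formula, then under $\pi_z$ we have $L\le2P/\Lambda\le\varepsilon/2$ in all but a fraction $\varepsilon/2$ of the slots. So $\Lopt\le\varepsilon$.

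Each value of $L$ and each entry of the model's matrices can be computed on demand in time polynomial in $n$. An algorithm with running time $\mathcal O(K^{M-2-\gamma})$ would therefore solve $k$-SAT, for every $k$, in time $2^{(1-\gamma/(M-2))n}\,\mathrm{poly}(n)$. This contradicts randomized SETH.\hfill\IEEEQED

\end{document}
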